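**Research article**

Claude

*Autonomous unpublished manuscript*

# A short proof of uniform consistency for the spatial *k*NN local linear conditional density estimator, under corrected hypotheses

**Abstract:** Alshahrani, Bouabsa, Almanjahie and Attouch stated an almost complete convergence rate, uniform in the numbers of neighbors, for a local linear estimator of a conditional density with spatially dependent functional data. Their hypotheses are contradictory as printed. We correct them and give a short, self-contained proof of the stated rate that uses neither coupling nor entropy. We assume polynomial strong mixing, regular small ball probabilities, a Hölder conditional density, regular kernels and a local dependence bound on covariate and response together. We also require the response density to be locally bounded away from zero and infinity, and the product of the two numbers of neighbors to satisfy a polynomial lower bound. Two counterexamples show that these last two requirements cannot simply be omitted. The rate for the conditional mode follows when the mode is unique, interior and of finite order.

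**Keywords:** *k* nearest neighbors; spatial functional data; local linear estimation; conditional density; conditional mode; strong mixing

**Mathematics Subject Classification:** 62G07, 62G20, 62H11

## 1. Introduction

The conditional density describes how a response depends on a covariate in more detail than the regression function does, and its mode is a natural predictor. For functional covariates, the kernel theory is presented by Ferraty and Vieu [1]. Barrientos-Marin et al. [2] introduced the local linear weights used here. Demongeot et al. [3] applied them to conditional densities, and Laksaci et al. [4] to conditional distributions with spatial data.

With the *k* nearest neighbors (*k*NN) method the bandwidths are random, and in practice the number of neighbors is also chosen from the data. One therefore wants bounds that are uniform in this number. Kara et al. [5] obtained such bounds for independent functional data, following the uniform-in-bandwidth theory of Einmahl and Mason [6]. Almanjahie et al. [7] treated the *k*NN local linear conditional density estimator. For dependent sequences, Escanciano [8] used bracketing entropy under absolute regularity, and Alvarez and Pinto [9] used chaining under geometric strong mixing.

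The closest work is that of Alshahrani et al. [10], whose Theorem 3.1 concerns polynomially mixing random fields. Their argument is the only one we know for that theorem. It splits the estimator into products of four sums and estimates the covariances between them. It covers the response axis by a net, applies the coupling lemma of Carbon et al. [11], and refers to [2] and [5] for the local linear weights and the random radii.

Our aim is a simpler proof of the same rate. The statement must first be repaired, because no random field satisfies its printed hypotheses, and it becomes false if only that contradiction is removed. Remark 3.1 lists every change and says which ones we show to be needed.

The proof has three ideas.

1. We estimate $\mathbb E(|S|-t)_+$ for a sum $S$, instead of a tail probability. A one-line identity compares this quantity with its value for independent blocks, so no coupling is needed.
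2. This estimate can be integrated. A single integral then controls all evaluation points and all response bandwidths in a dyadic range, so no net is needed on the response axis.
3. We center each response conditionally on its covariate. The local linear weights then only have to be bounded, which follows by counting points in a ball and an annulus.

Several ingredients are borrowed. The blocks and the splitting of covariance sums come from Tran [12]. The identity in the first step is a form of Hoeffding's covariance identity, used by Dhaene and Goovaerts [13]. Successive replacement by independent copies appears in Shao [14] and Denuit et al. [15]. The reduction of kernels to indicators goes back to Nadaraya [16] and Stute [17], and dyadic bandwidth ranges are used in [6].

Section 2 describes the model and the estimator. Section 3 contains the hypotheses and the results, Section 4 the counterexamples, and Section 5 the conclusions. The auxiliary results are proved in the Appendix.

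## 2. Model and estimator

### 2.1. The spatial data

Let $X_i=(Z_i,W_i)$, $i\in\mathbb Z^M$, be a strictly stationary field with values in $\mathcal F\times\mathbb R$, where $(\mathcal F,d)$ is a semi-metric space. Let $X=(Z,W)$ have the common law, and let $f(\cdot|z')$ be the conditional density of $W$ given $Z=z'$. We observe the field on
$$\mathcal I_{\mathbf n}=\prod_{s=1}^M\{1,\dots,n_s\},\qquad N=n_1\cdots n_M .$$

For finite $G,G'\subset\mathbb Z^M$ and events $A\in\sigma(X_i,i\in G)$, $A'\in\sigma(X_i,i\in G')$, we assume
$$|\mathbb P(A\cap A')-\mathbb P(A)\mathbb P(A')|\le\Psi(|G|,|G'|)\,\Phi(\operatorname{dist}(G,G')).\tag{2.1}$$
Here $\Phi$ is nonincreasing and $\sum_{r\ge1}r^\vartheta\Phi(r)<\infty$ for some $\vartheta>0$, so that $\Phi(r)\le Cr^{-\vartheta}$. We also assume either
$$\Psi(m,m')\le C\min(m,m'),\quad\text{in which case we put }\lambda=\tfrac12,\tag{2.2}$$
or
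$$\Psi(m,m')\le C(m+m'+1)^\lambda\quad\text{for some }\lambda\ge1.\tag{2.3}$$

Throughout, $N$ is large, $c$ and $C$ denote positive constants, and $u\asymp v$ means $cv\le u\le Cv$. A *dyadic* number is an integer power of 2. We write $\xi_{\mathbf n}=O_{a.co.}(r_{\mathbf n})$ if $\sum_{\mathbf n}\mathbb P(|\xi_{\mathbf n}|>Cr_{\mathbf n})<\infty$ for some $C$.

### 2.2. The estimator and notation

Fix $z\in\mathcal F$, a compact set $\mathcal S\subset\mathbb R$ and a bounded open set $\mathcal U\supset\mathcal S$. Let $\wp$ and $\chi$ be measurable locating functions with $|\wp|=d$. Put
$$\wp_i=\wp(z,Z_i),\qquad d_i=|\wp_i|,\qquad \chi_i=\chi(Z_i,z).$$
Let $B_h$ be the closed ball of center $z$ and radius $h$, and put
$$\zeta(h)=\mathbb P(Z\in B_h),\qquad \zeta^{-1}(u)=\inf\{h:\zeta(h)\ge u\}.$$

The bandwidths are
$$h_k=\min\{h:\#\{i:d_i\le h\}\ge k\},\qquad b_l(w)=\min\{b:\#\{i:|W_i-w|\le b\}\ge l\}.$$
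Given kernels $L$ and $K$, put $L_i=L(\wp_i/h_k)$ and $b=b_l(w)$. The estimator of [10] is
$$\tilde f(w|z)=\frac{\sum_{i,j}\chi_i(\chi_i-\chi_j)L_iL_j\,K((w-W_j)/b)}{b\sum_{i,j}\chi_i(\chi_i-\chi_j)L_iL_j}.$$
In [10], the integers $k,l$ are called $L,\delta$, and the kernel $K$ is also called $\delta$.

Let $H$ be the dyadic number with $H/2<h_k\le H$, and put $x_i=\chi_i/H$ and $s_a=\sum_iL_ix_i^a$. Then
$$\tilde f(w|z)=\sum_i\frac{(s_2-s_1x_i)L_i}{\Delta}\,\frac1bK\Big(\frac{w-W_i}b\Big),\tag{2.4}$$
where
$$\Delta=s_0s_2-s_1^2=\frac12\sum_{i,j}L_iL_j(x_i-x_j)^2 .$$
The weights in (2.4) sum to one.

## 3. Consistency of the *k*NN estimators

The numbers of neighbors range over $k_1\le k\le k_2$ and $l_1\le l\le l_2$, where the endpoints depend on $\mathbf n$.

### 3.1. The conditional density estimator

We use the following hypotheses.

- **(H1)** $\zeta(h)>0$ for $h>0$, and $\zeta(h/2)/\zeta(h)\to\tau\in(0,1)$ as $h\to0$.

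- **(H2)** There is $\nu\ge1$ with $\sum_{j\in\mathbb Z^M\setminus\{0\}}\|j\|^{M\nu}\Phi(\|j\|)<\infty$ such that
$$\mathbb P(X_i\in B_h\times I,\ X_j\in B_h\times I)\le C\big(\zeta(h)\min(|I|,1)\big)^{1+1/\nu}$$
for small $h$, all $i\ne j$, and $I$ equal to $\mathbb R$ or to an interval in $\mathcal U$.

- **(H3)** For some $\varpi_1,\varpi_2\in(0,1]$, all $z'$ near $z$ and all $w,w'\in\mathbb R$,
$$|f(w'|z')-f(w|z)|\le C\big(d(z,z')^{\varpi_1}+|w-w'|^{\varpi_2}\big).$$

- **(H4)** $C_4^{-1}d(z,z')\le|\chi(z',z)|\le C_4\,d(z,z')$ for all $z'$.

- **(H5)** $L\ge0$ has bounded variation, vanishes outside $[-1,1]$, and is bounded away from zero on $[-\frac12,\frac12]$.

- **(H6)** $K$ is Lipschitz and integrable, $\int K=1$, and $\int|u|^{1+\varpi_2}|K'(u)|\,du<\infty$.

- **(H7)** On $\mathcal U$, the variable $W$ has a density bounded away from zero and infinity.

- **(H8)** $k_2/N\to0$, $l_2/N\to0$ and, for some $\alpha,\eta>0$,
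$$l_1\ge N^{1-\alpha},\qquad T:=\frac{k_1l_1}N\ge N^{(4+2\lambda+2\alpha)M/\vartheta+\eta}.$$

**Remark 3.1. Comments on the hypotheses.** We write (A1)–(A9) for the hypotheses of [10], and read the undefined exponent $k$ in (A7) as $\vartheta$.

*(a) Conditions kept or dropped.* (H1) follows from (A1). Indeed, the limit function $\tau_z$ of (A1b) is monotone and multiplicative. If $\tau_z(\frac12)$ were 0 or 1, it would be constant, and the second inequality of (A1b) would read $0>0$. (H3) follows from (A3). (H4) is (A4), whose middle term is misprinted as $\wp$. The entropy condition (A8) is not needed.

*(b) The contradiction.* (A2) is the inequality of (H2) for $I=\mathbb R$, but with $\nu<1/M$. Letting $\|i-j\|\to\infty$ gives $\zeta(h)^2\le C\zeta(h)^{1+1/\nu}$. This is impossible for $\nu<1$, since $\zeta(h)\to0$. (Matsuoka and Torrent [18] make a similar observation about another paper.) The printed theorem is thus vacuously true, which we do not regard as a proof of it. We take $\nu\ge1$, subject to the convergence of the series used in the proof in [10].

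*(c) Joint local dependence.* The case $I\subset\mathcal U$ of (H2) is not listed in [10]. The proof there uses, without listing it, that the conditional expectation of a product of two response kernels is $O(b^2)$. Our condition is a weaker form of this. It follows from the case $I=\mathbb R$ when $(W_i,W_j)$ has a uniformly bounded density given $(Z_i,Z_j)$. We do not prove that it is necessary.

*(d) Two forced changes.* (H7) is absent from [10], and Section 4.1 shows that the theorem fails without its lower bound. Under (2.2), the exponent in (H8) is $(5+2\alpha)M/\vartheta+\eta$, exactly that of (A7). However, (A7) imposes this bound on $N\zeta(h)\asymp k$, whereas we impose it on $N\zeta(h)b\asymp kl/N$. Section 4.2 shows that the theorem fails with (A7) as printed. The proof in [10] uses only (2.2). We also cover (2.3), with an exponent depending on $\lambda$.

*(e) Kernels.* We read (A5) as including $\int|L'|<\infty$, and (H5) also allows jumps. (H6) follows from (A6) for the normalized kernel $\delta$ of the estimator, with the undefined exponent $b_2$ taken as $1+\varpi_2$. For monotone tails, its integral condition is equivalent to $\int|u|^{\varpi_2}|K|<\infty$, which the bias bound in [10] requires. Parts of [10] use $\delta'$ as the kernel instead. On that reading, (A6) also admits some kernels with oscillating tails that we do not cover.

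**Theorem 3.1.** *Assume the setting of Section 2 and (H1)–(H8). With probability at least $1-CN^{-1-\eta/4}\log N$, simultaneously for all $k_1\le k\le k_2$ and $l_1\le l\le l_2$,*
$$\sup_{w\in\mathcal S}|\tilde f(w|z)-f(w|z)|\le C\,r(k,l),\tag{3.1}$$
*where*
$$r(k,l)=\zeta^{-1}\Big(\frac kN\Big)^{\varpi_1}+\Big(\frac lN\Big)^{\varpi_2}+\sqrt{\frac{N\log N}{kl}}.$$
*In particular,*
$$\sup_{k_1\le k\le k_2}\ \sup_{l_1\le l\le l_2}\ \sup_{w\in\mathcal S}|\tilde f(w|z)-f(w|z)|=O\Big(\zeta^{-1}\Big(\frac{k_2}N\Big)^{\varpi_1}\Big)+O\Big(\Big(\frac{l_2}N\Big)^{\varpi_2}\Big)+O_{a.co.}\Big(\sqrt{\frac{N\log N}{k_1l_1}}\Big).\tag{3.2}$$

Formula (3.2) is the conclusion of [10, Theorem 3.1]. The bound (3.1) is sharper, since each pair $(k,l)$ gets its own rate.

The proof rests on three lemmas, which are proved in the Appendix under the same hypotheses. Put $\rho=N^{-1-\alpha-\eta/4}$. Fix a dyadic $H_0$ so small that (H2) and (H3) apply in $B_{H_0}$ and
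$$0<\tau_-\le\zeta(h/2)/\zeta(h)\le\tau_+<1\qquad(h\le H_0).\tag{3.3}$$

**Lemma 3.1.** *Fix $c>0$ and let $cT\le v\le N^2$. Suppose that $|g|\le1$ and that $\operatorname{Var}\sum_{i\in E}g(X_i)\le v|E|/N$ for all $E\subset\mathcal I_{\mathbf n}$. Then $S=\sum_{i\in\mathcal I_{\mathbf n}}(g(X_i)-\mathbb Eg(X))$ satisfies*
$$\mathbb E\big(|S|-C\sqrt{v\log N}\big)_+\le C\rho ,$$
*with $C$ independent of $g$ and $v$.*

**Lemma 3.2.** *Outside an event of probability $CN^\alpha\rho$, for all $k,l$ in their ranges and all $w\in\mathcal S$,*
$$H\le\min\{H_0,\,C\zeta^{-1}(k/N)\},\qquad N\zeta(H)\asymp k,\qquad \#\{i:d_i\le H\}\le Ck,$$
$$\Delta\ge ck^2,\qquad b_l(w)\asymp l/N .$$

Choose $J\subset\mathcal U$ with $\mathcal S$ in its interior, such that for every small dyadic $\beta$ the set $J$ is a finite union of *cells* $(s\beta,(s+1)\beta]$, $s\in\mathbb Z$. Define the signed measures
$$\varepsilon_i(dy)=\delta_{W_i}(dy)-f(y|Z_i)\,dy,$$
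where $\delta_{W_i}$ is the unit mass at $W_i$.

**Lemma 3.3.** *Fix $c>0$. Let $H\le H_0$ and a small $\beta$ be deterministic dyadic numbers with $N\zeta(H)\beta\ge cT$. Put $x_i=\chi_i/H$ and $t=\sqrt{N\zeta(H)\beta\log N}$. Outside an event of probability $C\rho/\beta$,*
$$\Big|\sum_iL(\wp_i/h)\,x_i^a\int_JK\Big(\frac{w-y}b\Big)\varepsilon_i(dy)\Big|\le Ct$$
*for $a\in\{0,1\}$ and all $0<h\le H$, $\beta/2\le b\le\beta$ and $w\in\mathbb R$.*

*Proof of Theorem 3.1.* Discard the exceptional event of Lemma 3.2. Discard also those of Lemma 3.3 for all dyadic $H\le H_0$ with $N\zeta(H)\ge ck_1$ and all dyadic $\beta\in[cl_1/N,\,Cl_2/N]$. By (3.3) there are $O(\log N)$ such $H$, and $\sum\beta^{-1}\le CN^\alpha$. The discarded probability is therefore at most
$$CN^\alpha\rho\log N=CN^{-1-\eta/4}\log N.$$

Fix $k,l,w$, and put $b=b_l(w)$ and $\varphi(y)=K((w-y)/b)$. By (2.4),
$$\tilde f(w|z)-f(w|z)=\frac{s_2e_0-s_1e_1}\Delta,\qquad e_a=\sum_iL_ix_i^a\Big(\frac{\varphi(W_i)}b-f(w|z)\Big).$$
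Only sites with $d_i\le H$ contribute. There are at most $Ck$ of them, and they have $|x_i|\le C_4$. Hence $|s_a|\le Ck$, and since $\Delta\ge ck^2$, the error is at most $C(|e_0|+|e_1|)/k$.

For each of these sites,
$$\frac{\varphi(W_i)}b-f(w|z)=\frac1b\int_J\varphi\,d\varepsilon_i+\frac1b\int_{J^c}\varphi\,d\varepsilon_i+\int K(u)\big[f(w-bu|Z_i)-f(w|z)\big]du.\tag{3.4}$$
Writing $K$ as a tail integral of $K'$, we get from (H6) that
$$|K(u)|\le C|u|^{-1-\varpi_2},\qquad \int|u|^{\varpi_2}|K(u)|\,du<\infty.$$
The second term of (3.4) is thus $O(b^{\varpi_2})$, because $\operatorname{dist}(\mathcal S,J^c)>0$ and $\varepsilon_i$ has total variation at most 2. The third term is $O(H^{\varpi_1}+b^{\varpi_2})$ by (H3). To the sum of the first terms we apply Lemma 3.3, with $\beta/2<b\le\beta$. This gives
$$|\tilde f(w|z)-f(w|z)|\le C\Big(H^{\varpi_1}+b^{\varpi_2}+\frac{\sqrt{N\zeta(H)b\log N}}{kb}\Big).$$
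By Lemma 3.2, the right side is at most $Cr(k,l)$, which proves (3.1). Finally, (3.2) follows because $\sum_{\mathbf n\in\mathbb N^M}(n_1\cdots n_M)^{-1-\eta/8}<\infty$. ∎

### 3.2. The conditional mode estimator

Let $\tilde\theta(z)$ be any maximizer of $\tilde f(\cdot|z)$ on $\mathcal S$. We add one hypothesis.

- **(H9)** On $\mathcal S$, the function $f(\cdot|z)$ has a unique maximizer $\theta(z)$, which is an interior point. It is of class $C^j$ near $\theta(z)$, and its first nonzero derivative there has order $j\ge2$.

**Theorem 3.2.** *Under the hypotheses of Theorem 3.1 and (H9), on the event of Theorem 3.1,*
$$|\tilde\theta(z)-\theta(z)|\le C\,r(k,l)^{1/j}$$
*for all $k_1\le k\le k_2$ and $l_1\le l\le l_2$.*

The proof is in the Appendix.

## 4. Examples

This section justifies Remark 3.1(d) and is not used in the proofs. In both examples,
$$M=1,\quad \mathcal F=\mathbb R,\quad z=0,\quad \wp_i=\chi_i=Z_i,\quad \mathcal S=\{0\},\quad L(u)=K(u)=\tfrac{15}{16}(1-u^2)_+^2 .$$
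The variable $Z$ is uniform on $[-1,1]$, and $W$ is independent of $Z$ with a Lipschitz density $f$. Thus (H1) and (H3)–(H6) hold, with $\zeta(h)=h$ for $h\le1$ and $\varpi_1=\varpi_2=1$. We take $k_1=k_2=k$ and $l_1=l_2=l$.

### 4.1. A vanishing response density

Let the $X_i$ be independent, let $f(w)=|w|$ near 0, and let $k=l=\lfloor N^{9/10}\rfloor$. All hypotheses hold except the lower bound in (H7).

Since $\mathbb P(|W|\le b)=b^2$ for small $b$, we have $b=b_l(0)\sim N^{-1/20}$ in probability. In (3.4), the second term vanishes, and the third equals $b\int|u|K$ for every $i$. Hypothesis (H7) is used only to locate $b_l(w)$, so the rest of the proof gives
$$\tilde f(0|0)-f(0|0)=b\int|u|K(u)\,du+O_{\mathbb P}\Big(\sqrt{\frac{\log N}{kb}}\Big).$$
This has exact order $N^{-1/20}$, whereas (3.2) would give $O(N^{-1/10})$.

### 4.2. Rare spatial clusters

Let $f=1$ on $[-\frac14,\frac14]$, and let $P_0$ be the law of $(Z,W)$. For $j\ge1$ put
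$$N_j=2^{60j},\qquad m_j=N_j^{1/20},\qquad Q_j=[0,N_j^{-1/2}/8]\times[0,N_j^{-7/15}/8].$$
Then $p_j=P_0(Q_j)=N_j^{-29/30}/128$. Partition the plane into $1/p_j$ sets of $P_0$-measure $p_j$, one of which is $Q_j$.

Independently for each $s\in\mathbb Z$ and each $j$, with probability $\pi_j=N_j^{-2}/p_j$, declare $\{s,\dots,s+m_j-1\}$ a cluster of level $j$. Attach to it a uniformly chosen set of the $j$th partition. A site lying in several clusters follows the one of highest level, and the latest one in case of a tie. Given the clusters, draw the $X_i$ independently. A site that follows a cluster is drawn from $P_0$ conditioned on the attached set, and any other site is drawn from $P_0$.

The field is stationary with marginal law $P_0$. Any two sites have joint density at most $1+\sum_jm_j\pi_j/p_j<\infty$ with respect to $P_0\otimes P_0$, so (H2) holds with $\nu=1$. Deleting the clusters that meet both $G$ and $G'$ makes the corresponding observations independent. Since $m_j\pi_j=128\,m_j^{-59/3}$, conditions (2.1) and (2.2) hold with $\Phi(r)=Cr^{-59/3}$ and $\vartheta=18$.

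Take $k=\lfloor N^{1/2}\rfloor$, $l=\lfloor N^{8/15}\rfloor$ and $\alpha=\frac12$. Then (H7) and the printed condition (A7) hold, and $r(k,l)\to0$. Of our hypotheses, only the bound on $T\asymp N^{1/30}$ fails.

For $N_j\le N\le2N_j$, let $E_N$ be the event that exactly one cluster of level $j$ with attached set $Q_j$ starts in $\{1,\dots,N-m_j\}$. Then $\mathbb P(E_N)\asymp1/N$. Conditionally on $E_N$, and up to an event of probability $o(1)$, the sample is an unconditioned sample in which $m_j=o(k)$ observations have been replaced by points of $Q_j$.

Apply Chebyshev's inequality, with the variance bound (a1) of the Appendix, to counts in intervals. It gives, in conditional probability,
$$h_k\sim k/N,\qquad b_l(0)\sim l/(2N),\qquad s_0\asymp s_2\asymp k,\qquad s_1=o(k).$$
Every weight in (2.4) is then at least $cL_i/k$. The inserted points alone give
$$\tilde f(0|0)\ge\frac{c\,m_j}{k\,b_l(0)}\asymp N^{1/60}.$$
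For large $j$, this happens with probability at least $c/N$ for every $N\in[N_j,2N_j]$. These probabilities are not summable, so (3.2) fails.

## 5. Conclusions

Under (H1)–(H8), the rate stated in [10] follows from one inequality for mixing sums, a count of points and an integration by parts. The argument needs no entropy condition, and it gives a separate rate for each pair of numbers of neighbors. We leave three questions open:

- Can (H2) be reduced to its case $I=\mathbb R$?
- Does the theorem hold for every Lipschitz density $K$ with a finite moment of order $\varpi_2$?
- What is the smallest admissible exponent in (H8)?

## Appendix

Since $T\le\min(k_1,l_1)\le N$, hypothesis (H8) gives $\vartheta>5M$ and $T\ge N^{5M/\vartheta}$.

### Two variance bounds

Put $\sigma^2(g)=\sum_{j\in\mathbb Z^M}|\operatorname{Cov}(g(X_0),g(X_j))|$, so that $\operatorname{Var}\sum_{i\in E}g(X_i)\le|E|\sigma^2(g)$.

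Suppose that $|g|\le\mathbf 1_A$. For $j\ne0$, the $j$th covariance is at most $\mathbb P(X_0\in A,X_j\in A)+\mathbb P(X\in A)^2$ in absolute value. It is also at most $C\Phi(\|j\|)$, as one sees by integrating (2.1) over the level sets of $g(X_0)$ and $g(X_j)$. We use the first bound for $\|j\|\le R$ and the second for $\|j\|>R$.

If $p=\mathbb P(X\in A)\ge1/N$, the choice $R=N^{1/\vartheta}$ gives
$$\sigma^2(g)\le C(R^Mp+R^{M-\vartheta})\le CN^{M/\vartheta}p.\tag{a1}$$

Now let $A=B_H\times I$, where $H\le H_0$ and $I$ is a cell or $\mathbb R$, and put $p=\zeta(H)\min(|I|,1)$. By (H3), $f(y|z')$ is bounded for $y\in J$ and $z'\in B_{H_0}$, so $\mathbb P(X\in A)\le Cp$. With $R=p^{-1/(M\nu)}$, hypothesis (H2) gives
$$\sigma^2(g)\le C(p+R^Mp^{1+1/\nu}+R^{-M\nu})\le Cp.\tag{a2}$$

### Proof of Lemma 3.1

Let $q=\lceil(TN^{-\eta/2})^{1/(2M)}\rceil$. By (H8),
$$q^M\le C\sqrt T\,N^{-\eta/4},\qquad N^{1+\lambda}\Phi(q)\le C\rho.$$
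Tile $\mathbb Z^M$ by cubes of side $q$, intersect them with $\mathcal I_{\mathbf n}$, and color the resulting blocks by the parities of their $M$ indices. Distinct blocks of one color are more than $q$ apart. There are $2^M$ colors and $g$ may be replaced by $-g$. It therefore suffices to show that
$$\mathbb E(Y_1+\dots+Y_m-s)_+\le C\rho,\qquad s=(3+\alpha+\eta)\sqrt{v\log N},$$
where $Y_1,\dots,Y_m$ are the centered sums over the blocks $G_1,\dots,G_m$ of one color.

Let $Y_j^*$ be copies of the $Y_j$, independent of each other and of the field. The identity
$$(U+V-s)_+=\int\mathbf 1_{\{V>x\}}\mathbf 1_{\{U>s-x\}}\,dx$$
shows that, if $V^*$ is a copy of $V$ independent of $U$, then
$$\mathbb E(U+V-s)_+-\mathbb E(U+V^*-s)_+=\int\operatorname{Cov}\big(\mathbf 1_{\{V>x\}},\mathbf 1_{\{U>s-x\}}\big)\,dx.$$
Apply this with $V=Y_j$ and $U=\sum_{r<j}Y_r+\sum_{r>j}Y_r^*$, conditionally on the starred terms of $U$. The integrand vanishes for $|x|>2|G_j|$. It is at most $CN^\lambda\Phi(q)$ by (2.1), together with (2.3) or with (2.2) and $q^M\le C\sqrt N$. Summing over $j$ gives
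$$\mathbb E\Big(\sum_jY_j-s\Big)_+\le\mathbb E\Big(\sum_jY_j^*-s\Big)_++CN^{1+\lambda}\Phi(q).$$

Put $u=\sqrt{(\log N)/v}$. For large $N$ we have $u|Y_j|\le2uq^M\le1$, so $\mathbb Ee^{uY_j}\le\exp(u^2\operatorname{Var}Y_j)$. Since $\sum_j\operatorname{Var}Y_j\le v$ and $x_+\le e^{ux}/u$,
$$\mathbb E\Big(\sum_jY_j^*-s\Big)_+\le u^{-1}e^{u^2v-us}\le N^{-1-\alpha-\eta}\le\rho.\qquad∎$$

### Proof of Lemma 3.2

Let $p=\mathbb P(X\in A)$ satisfy $Np\ge cT$. By (a1), Lemma 3.1 applies to $\mathbf 1_A$ with $v=CN^{1+M/\vartheta}p$. Moreover $\sqrt{v\log N}=o(Np)$, because $T\ge N^{5M/\vartheta}$. By Markov's inequality, outside an event of probability $C\rho$,
$$\tfrac12Np\le\#\{i:X_i\in A\}\le2Np.\tag{a3}$$

Fix $m\ge3$ with $2^m\ge16C_4^2$. Let $H_*$ be the largest dyadic number not exceeding $H_0$ with $N\zeta(H_*)<k_1/2$. By (3.3), $N\zeta(H_*)\asymp k_1$. We require (a3) for the following sets:

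- $B_r\times\mathbb R$ and $(B_r\setminus B_{r/2})\times\mathbb R$, for dyadic $r\in[2^{-m}H_*,H_0]$;
- $\mathcal F\times(s\beta_0,(s+1)\beta_0]$, for all such intervals contained in $\mathcal U$, where $\beta_0=c_0l_1/N$ and $c_0$ is a small constant.

There are $O(N^\alpha)$ sets, and each has $Np\ge cT$ by (3.3) or (H7). Suppose that all these counts satisfy (a3).

*The covariate radius.* The ball $B_{H_*}$ contains fewer than $k_1$ points, and $B_{H_0}$ contains at least $k_2$. Hence $2H_*\le H\le H_0$. The ball $B_H$ contains at least $k$ points and $B_{H/2}$ contains fewer than $k$, so
$$N\zeta(H)\ge k/2,\qquad N\zeta(H/2)<2k.$$
With (3.3) and (a3), this gives $N\zeta(H)\asymp k$ and $\#\{i:d_i\le H\}\le Ck$. If $2\tau_+^s\le1$, then $\zeta(2^{-s-1}H)<k/N$, so $H\le2^{s+1}\zeta^{-1}(k/N)$.

*The determinant.* At least $ck$ sites $i$ have $H/8<d_i\le H/4$, and at least $ck$ sites $j$ have $d_j\le2^{-m}H$. For such a pair, (H4) gives
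$$|x_i|\ge\frac1{8C_4},\qquad |x_j|\le\frac1{16C_4}.$$
Also $L_i,L_j\ge c$ by (H5), since $h_k>H/2$. All terms of the double sum for $\Delta$ are nonnegative, so $\Delta\ge ck^2$.

*The response radius.* For $w\in\mathcal S$ and small $b$, (H7) and (a3) give
$$cN(b-\beta_0)\le\#\{i:|W_i-w|\le b\}\le CN(b+\beta_0),$$
with $c$ and $C$ independent of $c_0$. For small $c_0$, this yields $b_l(w)\asymp l/N$. ∎

### Proof of Lemma 3.3

Fix $a\in\{0,1\}$. For an interval $I$ contained in a cell of $J$, put
$$D(I)=\sup_r\Big|\sum_ix_i^a\,\mathbf 1_{\{d_i\le H,\ \wp_i\le r\}}\,\varepsilon_i(I)\Big|.$$
Since $L$ has bounded variation, summation by parts in increasing order of the $\wp_i$ gives
$$\Big|\sum_iL(\wp_i/h)\,x_i^a\,\varepsilon_i(I)\Big|\le CD(I)\qquad(0<h\le H).\tag{a4}$$

*Step 1: one interval.* We show that, for a constant $C_1$ independent of $I$,
$$\mathbb E\big(D(I)-C_1t\big)_+\le Ct\rho.\tag{a5}$$
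Choose quantiles $-H=r_0<\dots<r_m=H$, with $m\le Ct$, such that
$$\mathbb P\big(r_{s-1}<\wp(z,Z)<r_s\big)\le\zeta(H)/t\qquad(1\le s\le m).$$
Let $U_s$ be the sum in the definition of $D(I)$ at $r=r_s$, and let
$$V_s=\sum_i\mathbf 1_{\{r_{s-1}<\wp_i<r_s\}}\Big(\mathbf 1_I(W_i)+\int_If(y|Z_i)\,dy\Big).$$
Then
$$D(I)\le\max_s|U_s|+C\max_sV_s,\qquad \mathbb EU_s=0,\qquad \mathbb EV_s\le CN\zeta(H)\beta/t\le Ct.$$

Each $U_s$ and $V_s$ has the form $\sum_i(g_1+g_2)(X_i)$, where
$$|g_1|\le C\mathbf 1_{B_H\times I},\qquad |g_2|\le C\beta\,\mathbf 1_{B_H\times\mathbb R}.$$
By (a2), both $\sigma^2(g_1)$ and $\sigma^2(g_2)$ are at most $C\zeta(H)\beta$. After division by a constant, Lemma 3.1 therefore applies to each of these $O(t)$ sums with $v=CN\zeta(H)\beta$. Adding the resulting bounds proves (a5).

*Step 2: all points and bandwidths at once.* For $y\in J$, let $I_y$ be the part of the cell of $y$ lying in $(-\infty,y]$. Let $\mu$ be Lebesgue measure on $J$ divided by $\beta$, plus counting measure on $J\cap\beta\mathbb Z$. Its total mass is at most $C/\beta$. By (a5), Fubini's theorem and Markov's inequality, outside an event of probability $C\rho/\beta$,
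$$\int_J\big(D(I_y)-C_1t\big)_+\,\mu(dy)\le t.\tag{a6}$$
This event does not depend on $h$, $b$ or $w$.

Let $\varphi(y)=K((w-y)/b)$. Put $\kappa=\varphi$ on $\beta\mathbb Z$ and $\kappa=-\beta\varphi'$ elsewhere. If $x$ lies in a cell with right endpoint $x^+$, then $\varphi(x)=\varphi(x^+)-\int_x^{x^+}\varphi'$. Equivalently,
$$\varphi(x)\mathbf 1_J(x)=\int_J\kappa(y)\,\mathbf 1_{I_y}(x)\,\mu(dy).$$
Since $K$ is Lipschitz and $\beta/2\le b\le\beta$, we have $|\kappa|\le C$ almost everywhere and
$$\int_J|\kappa|\,d\mu\le\sum_{y\in\beta\mathbb Z}|\varphi(y)|+\int|\varphi'|\le\frac1\beta\int|\varphi|+2\int|\varphi'|\le\|K\|_1+2\|K'\|_1.$$
By (a4) and (a6), it follows that
$$\Big|\sum_iL(\wp_i/h)\,x_i^a\int_J\varphi\,d\varepsilon_i\Big|\le C\int_J|\kappa(y)|\,D(I_y)\,\mu(dy)\le C\big(C_1t\,\|\kappa\|_{L^1(\mu)}+t\,\|\kappa\|_\infty\big)\le Ct.\qquad∎$$

### Proof of Theorem 3.2

On the event of Theorem 3.1, the function $b_l$ is positive and continuous on $\mathcal S$. Hence $\tilde f(\cdot|z)$ is continuous and attains its maximum. Taylor's formula near $\theta(z)$, and compactness away from it, give
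$$f(\theta(z)|z)-f(w|z)\ge c\,|w-\theta(z)|^j\qquad(w\in\mathcal S).$$
Since $\tilde\theta(z)$ maximizes $\tilde f(\cdot|z)$,
$$c\,|\tilde\theta(z)-\theta(z)|^j\le2\sup_{w\in\mathcal S}|\tilde f(w|z)-f(w|z)|,$$
and (3.1) completes the proof. ∎
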